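# Jeffreys' prior can be exactly least favorable without a transitive group

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under entropy risk, Jeffreys' prior is least favorable in the limit of large samples. We ask when it is so exactly, at every sample size. The familiar sufficient condition is invariance under a compact transitive group. We study normal observations with identity covariance whose mean lies in a compact set, and allow sampling to stop at any bounded time determined by the running codelength of the Bayes mixture. A prior with connected support is least favorable on that support for all such rules if and only if the support is a leaf of a partition of a round sphere into equidistant submanifolds and the prior is Jeffreys'. No smoothness is assumed, and the codimension is arbitrary. Leaves need not be homogeneous, and we obtain an eleven-parameter model in which Jeffreys' prior is least favorable for every $n$ although the Fisher metric is not locally homogeneous. For a finite support, the same sequential property forces the uniform prior on a group orbit. For a smooth closed curve, optimality of Jeffreys' prior at infinitely many fixed sample sizes already forces a transitive group.

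*AMS Subject Classification:* Primary 62C10, 62C20; secondary 53C12, 62L10, 94A15.

*Key words:* Entropy risk; Jeffreys' prior; least favorable priors; optional stopping; channel capacity; Laplacian algebras; manifold submetries.

## 1. Introduction

Bernardo (1979) proposed choosing a prior by maximizing the mutual information between the parameter and the sample. Clarke and Barron (1994) proved that in regular families this criterion leads asymptotically to Jeffreys' prior, and for a discrete parameter to the maximum entropy prior. At a finite sample size the maximizer is usually different. It changes with $n$ and is typically discrete (Berger et al., 1989). The reference prior also changes, in general, with the stopping rule (Sun and Berger, 2008).

There are exceptions. If a compact group of symmetries acts transitively on the parameter space, then Jeffreys' prior has constant risk and is least favorable for every $n$, and for every invariant stopping rule. A normal mean of known length is the simplest example. Invariance also underlies the exact minimax predictors of Liang and Barron (2004) and the optional stopping results of Hendriksen et al. (2021). For worst-case regret, Bartlett et al. (2013) classified the one-dimensional exponential families in which prediction with Jeffreys' prior is exactly optimal. For entropy risk and a single observation, weakly symmetric channels show that constant risk can occur without a group (Cover and Thomas, 2006). Our question is whether a group is needed for it to persist at all sample sizes and, if not, what takes the place of the group.

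We answer this for curved normal models. Let $X_1,X_2,\dots$ be independent $\mathcal N(\theta,I)$ vectors in $\mathbb R^N$, with density $p_\theta$. Let $W$ be a prior with compact support $K$, and take $K$ as the parameter space. When $K$ is a submanifold, the Fisher metric is the induced metric and Jeffreys' prior is normalized volume. Write
$$m(x^n)=\int p_\theta(x^n)\,W(d\theta),\qquad \ell_n=-\log m(X^n),$$
so that $\ell_n$ is the length of the Bayes code.

A *codelength rule* is a bounded stopping time $\tau\ge1$ for the filtration $\mathcal G_n=\sigma(\ell_1,\dots,\ell_n)$. Fixed sample sizes are examples. The risk and the Bayes risk are
$$R_\tau(\theta,W)=E_\theta\log\frac{p_\theta(X^\tau)}{m(X^\tau)},\qquad R_\tau(W)=\int R_\tau(\theta,W)\,W(d\theta)=I(\Theta;X^\tau).$$
We call $W$ *least favorable for* $\tau$ if $R_\tau(W')\le R_\tau(W)$ for every prior $W'$ on $K$. In this comparison the rule $\tau$ is part of the experiment and is held fixed.

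For connected $K$, we show that what replaces the group is a partition of a sphere into parallel submanifolds. Such partitions include the orbits of compact linear groups, but also the inhomogeneous families of Ozeki and Takeuchi (1975), Ferus et al. (1981) and Radeschi (2014). That they suffice follows from the averaging theory of Lytchak and Radeschi (2018) and Mendes and Radeschi (2020, 2023). The main work is the converse, which constructs the whole partition from the optimality of one prior. We also show that groups cannot be avoided for finite parameter sets or for closed curves.

The nearest earlier converse problem concerns uniformly distributed measures, which give equal mass to all balls of equal radius centered on their support (Christensen, 1970; Kirchheim and Preiss, 2002). Laurain and Petrache (2019) proved that such measures on curves are homogeneous. Our argument for curves adapts their induction to entropy risk.

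Section 2 states the results, Sections 3–5 prove them, and Section 6 interprets them for coding and prediction.

## 2. Statements of conditions and results

An *equidistant decomposition* of a round sphere in $\mathbb R^N$ is a partition into compact smooth submanifolds such that, for any two members $F,F'$, the distance from $x$ to $F'$ is the same for all $x\in F$. These are the fiber decompositions of manifold submetries. The members may be disconnected, and different members may have different dimensions. A *leaf* is a member of some such decomposition.

A *Laplacian algebra* is an algebra of real polynomials on $\mathbb R^N$ that contains $1$ and $|x|^2$ and is stable under the Laplacian $\Delta$. It is graded, because the commutator of $\Delta$ with $|x|^2$ is $2N+4\,x\cdot\nabla$. We use the following result of Mendes and Radeschi (2020, Theorem A), together with their later theorem that every Laplacian algebra is maximal (Mendes and Radeschi, 2023).

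**Theorem 0.** *The equidistant decompositions of a sphere centered at the origin are exactly its partitions into the common level sets of a Laplacian algebra.*

We compare three conditions on a compactly supported prior.

**Condition 1.** $W$ is least favorable for every codelength rule.

**Condition 2.** The law of $(\ell_1,\ell_2,\dots)$ under $P_\theta$ is the same for all $\theta\in K$.

**Condition 3.** $K$ is a leaf and $W$ is Jeffreys' prior on $K$.

**Theorem 1.** *Condition 3 implies Condition 2, and Condition 2 implies Condition 1. If $K$ is connected, the three conditions are equivalent.*

Thus the smoothness of $K$ and the form of the prior are both consequences of exact optimality. Invariance is not a consequence, as the next example shows. Let $\mathbb H$ denote the quaternions, with basis $1,\mathbf i,\mathbf j,\mathbf k$.

**Corollary 1.** *In $\mathbb R^{16}=\mathbb H^2\times\mathbb H^2$ let*
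$$K=\{(u,v):\ |u|^2=|v|^2=\tfrac12,\ \ \bar u_1v_1+\bar u_2v_2\in\mathbb R\,\mathbf k\}.$$
*This is a connected manifold of dimension $11$. Jeffreys' prior on $K$ is least favorable for every sample size and every codelength rule. The Fisher metric is not locally homogeneous, so no group of symmetries of the model is transitive.*

In the discrete case there is no such example.

**Theorem 2.** *If $K$ is finite, Conditions 1, 2 and 3 are equivalent. They hold if and only if $W$ is uniform on an orbit of a finite group of rigid motions.*

Nor is there one with a single parameter, and there fixed sample sizes are enough for the converse.

**Theorem 3.** *Let $K$ be a smooth embedded closed curve with unit speed parametrization $\gamma$. Let $W$ be Jeffreys' prior and put $g_j=|\gamma^{(j+1)}|^2$. If every $g_j$ is constant, a group of rigid motions is transitive on $K$ and $W$ is least favorable for every $n$. Otherwise, let $k$ be the first index for which $g_k$ is not constant. Then*
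$$\lim_{n\to\infty}n^k\Big[\max_{\theta\in K}R_n(\theta,W)-\min_{\theta\in K}R_n(\theta,W)\Big]=\frac{\max g_k-\min g_k}{2\,(k+1)!},\tag{2.1}$$
*and $W$ is least favorable for only finitely many $n$.*

**Remark.** The converses in Theorems 1 and 2 use stopping rules, although only rules with one interim look. We do not know whether fixed sample sizes alone would suffice there. We also make no converse claim for supports that are neither connected nor finite.

The plan for the converse in Theorem 1 is as follows. Moments of the Bayes mixture turn Condition 2 into a statement about the random walk with steps drawn from $W$. This gives a space of polynomials that are constant on $K$. Commutators of operators preserving that space yield an algebra closed under
$$\Gamma(f,g)=\nabla f\cdot\nabla g.$$
The algebraic closure of this algebra is Laplacian, and $K$ is one of its level sets.

## 3. Proof of Theorem 1

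A one-point support satisfies all three conditions, so we exclude it.

We first recall that $W$ is least favorable for $\tau$ if and only if $R_\tau(\theta,W)$ is constant on $K$ (cf. Kemperman, 1974). If it is constant, then
$$R_\tau(W')\le\int R_\tau(\theta,W)\,W'(d\theta)=R_\tau(W).$$
Conversely, let $W$ be least favorable and put $W_\varepsilon=(1-\varepsilon)W+\varepsilon\delta_\theta$. Then
$$R_\tau(W)\ge R_\tau(W_\varepsilon)\ge(1-\varepsilon)R_\tau(W)+\varepsilon R_\tau(\theta,W_\varepsilon).$$
Lower semicontinuity of relative entropy gives $R_\tau(\theta,W)\le R_\tau(W)$. Equality holds $W$-almost everywhere, and so on all of $K$ by continuity in $\theta$.

**Lemma 1.** *Condition 2 implies Condition 1. If $K$ is infinite, the converse holds.*

**Proof.** Wald's identity gives $R_\tau(\theta,W)=E_\theta[\ell_\tau-\tfrac N2\tau\log 2\pi e]$, which proves the first assertion.

Assume Condition 1 and write $R_k$ for the constant risk at sample size $k$. The uniform prior on $j$ points of $K$ has Bayes risk tending to $\log j$, so $R_k\to\infty$ when $K$ is infinite. For $F\in\mathcal G_n$ take $\tau=n+k1_F$. By the chain rule,
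$$R_\tau(\theta,W)-R_n=E_\theta\big[1_F\,R_k(\theta,W(\cdot\mid X^n))\big].$$
The logarithm of the posterior density with respect to $W$ is bounded in absolute value by the integrable variable $2\sup_{\theta'\in K}|\log p_{\theta'}(X^n)|$. Hence the right side is $P_\theta(F)R_k+O(1)$ as $k\to\infty$. The left side does not depend on $\theta$. Dividing by $R_k$ shows that $P_\theta(F)$ does not either. □

Let $V(\theta_0,\dots,\theta_r)$ be the sum of the squared distances of the listed points from their average. Completing the square gives
$$\int\prod_{i=0}^rp_{\theta_i}(x)\,dx=\kappa_r\,e^{-V(\theta_0,\dots,\theta_r)/2},\qquad \kappa_r=(2\pi)^{-Nr/2}(r+1)^{-N/2}.\tag{3.1}$$
Let $\Theta_1,\Theta_2,\dots$ be independent draws from $W$. Put $S_r=\Theta_1+\dots+\Theta_r$ and $V_r(\theta)=V(\theta,\Theta_1,\dots,\Theta_r)$.

**Lemma 2.** *Condition 2 is equivalent to the following statement:*
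$$\text{the law of }(V_r(\theta))_{r\ge1}\text{ is the same for all }\theta\in K.\tag{3.2}$$

**Proof.** For integers $r_1\ge\dots\ge r_n\ge r_{n+1}=0$ set
$$\Psi=\prod_{j=1}^n m(X^j)^{r_j-r_{j+1}}.\tag{3.3}$$
Write each factor $m$ as an average over its own draw from $W$, numbered so that observation $j$ occurs with $\Theta_1,\dots,\Theta_{r_j}$. By (3.1),
$$E_\theta\Psi=\Big(\prod_j\kappa_{r_j}\Big)\,E\exp\Big(-\frac12\sum_jV_{r_j}(\theta)\Big).$$
The left sides are all the mixed moments of the bounded variables $m(X^j)$. Up to constants, the right sides are all the mixed moments of the bounded variables $e^{-V_r(\theta)/2}$. In both cases the moments determine the law. □

Since $V_1(\theta)=\frac12|\theta-\Theta_1|^2$, statement (3.2) has two immediate consequences. Taking expectations shows that $K$ lies on a sphere centered at the mean of $W$. Also, the mass $\varphi(t)=W\{x:|x-\theta|\le t\}$ does not depend on $\theta\in K$.

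If $K$ is a $d$-dimensional manifold, the second fact forces $W$ to be Jeffreys' prior. Indeed, for continuous $f$, integrate $f(x)1\{|x-y|\le t\}$ against $W(dx)\,\mathrm{vol}(dy)$ in the two possible orders. With $\omega_d$ the volume of the unit $d$-ball, this gives, as $t\to0$,
$$\omega_dt^d\Big(\int f\,dW+o(1)\Big)=\varphi(t)\Big(\int f\,d\mathrm{vol}+o(1)\Big).$$
Comparison with $f=1$ proves the claim.

Define operators on polynomials by
$$Qf(x)=|x|^2f(x),\qquad Tf(x)=Ef(x+\Theta_1).$$
Let $\mathcal M$ be the smallest linear space that contains $1$ and is stable under $Q$ and $T$. It is spanned by the polynomials $E\prod_{r=0}^n|x+S_r|^{2k_r}$, where $S_0=0$.

If $K$ lies on the sphere of radius $\rho$ about the origin, then $V_r(\theta)=(r+1)\rho^2-|\theta+S_r|^2/(r+1)$. In that case (3.2) is equivalent to
$$\text{every polynomial in }\mathcal M\text{ is constant on }K.\tag{3.4}$$
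Note that $T=\psi(\partial)$, where
$$\psi=\sum_{k\ge0}\mu_k/k!,\qquad \mu_k(x)=E\langle x,\Theta_1\rangle^k.$$
We shall also use two identities for a homogeneous polynomial $a$ of degree $k$. They follow from $[\Delta,x_i]=2\partial_i$ and $[\partial_i,Q]=2x_i$. With $k$ commutators in each,
$$[\Delta,\dots[\Delta,a]\dots]=2^kk!\,a(\partial),\qquad[\dots[a(\partial),Q],\dots,Q]=2^kk!\,a.\tag{3.5}$$

**Lemma 3.** *Condition 3 implies (3.2).*

**Proof.** Center the sphere at the origin. By Theorem 0, $K$ is a level set of a Laplacian algebra $A$. By (3.5), $A$ is stable under $a(\partial)$ for $a\in A$.

We use the projection of Mendes and Radeschi (2020). Let $\Pi$ be the orthogonal projection onto $A$, degree by degree, for the inner product $(f,g)=(f(\partial)g)(0)$. Multiplication by $a$ and the operator $a(\partial)$ are adjoint, and both preserve $A$. So $\Pi$ commutes with both, and in particular with $\Delta$.

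Let $\sigma$ be the uniform law on the sphere. The $\sigma$-mean of a homogeneous polynomial $f$ is a fixed multiple of $\Delta^jf$ in degree $2j$, and is zero in odd degree. Thus $\Pi$ preserves means, and
$$\int a\,\Pi f\,d\sigma=\int af\,d\sigma\qquad(a\in A).$$
Hence $\Pi f$ is the conditional expectation of $f$ given the functions in $A$. In particular $\Pi$ preserves nonnegativity on the sphere.

Fix $\theta_0\in K$. The positive functional $f\mapsto\Pi f(\theta_0)$ is integration against a probability $W'$ on the sphere. Taking $f=(a-a(\theta_0))^2$ with $a\in A$ shows that $W'$ is carried by $K$. The reproducing kernel in degree $k$ is $\langle x,y\rangle^k/k!$. So, for an orthonormal basis $(e_i)$ of the degree $k$ part of $A$,
$$\int\langle x,\theta\rangle^k\,W'(d\theta)=k!\sum_ie_i(\theta_0)e_i(x)\in A.$$
The operator $T$ formed from $W'$ therefore preserves $A$, and the corresponding space $\mathcal M$ lies in $A$. Thus (3.4) and (3.2) hold on $K$ for $W'$. As shown above, this makes $W'$ Jeffreys' prior, so $W'=W$. □

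This proves the first sentence of Theorem 1. For the converse, assume (3.2). Put the origin at the mean of $W$ and work in the linear span of $K$, which we again call $\mathbb R^N$. Then (3.4) holds and the covariance matrix $\Sigma$ of $W$ is positive definite.

**Lemma 4.** *There is an algebra $B$ of polynomials, containing $1$, $|x|^2$ and all $\mu_k$, such that $B$ is closed under $\Gamma$ and $\Delta^jb$ is constant on $K$ for all $b\in B$ and $j\ge0$.*

**Proof.** Let $\mathcal B$ be the algebra of formal power series $f$ for which $f(\partial)\mathcal M\subset\mathcal M$. It contains $\psi$. It is closed under limits in which the terms of each degree eventually stabilize, since $f(\partial)$ acts on a given polynomial through finitely many terms. It is closed under $\Gamma$ because
$$[g(\partial),[f(\partial),Q]]=2\,\Gamma(f,g)(\partial).$$

Put $f_1=\psi-1$ and $f_{j+1}=\frac12\Gamma(f_1,f_j)$. Then $f_j=\frac12\langle x,\Sigma^jx\rangle+\cdots$, where dots denote terms of higher degree. The identity matrix is a linear combination of positive powers of $\Sigma$. So $\mathcal B$ contains a series $f=\frac12|x|^2+\cdots$.

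Suppose $f=\frac12|x|^2+h+\cdots$, with $h$ homogeneous of degree $k\ge3$. Then
$$\Gamma(f,f)-2f=(2k-2)h+\cdots.$$
Subtracting a multiple of this series removes $h$ without leaving $\mathcal B$. Repeating and passing to the limit gives $|x|^2\in\mathcal B$.

Consequently $\mathcal M$ is stable under $\Delta$, and $\mathcal B$ is stable under $x\cdot\nabla=\frac12\Gamma(|x|^2,\cdot)$. Applying polynomials in $x\cdot\nabla$ and passing to the limit shows that $\mathcal B$ contains the homogeneous parts of its members. In particular it contains every $\mu_k$.

Let $B$ consist of the polynomials in $\mathcal B$. By the second identity in (3.5), multiplication by any $b\in B$ preserves $\mathcal M$. Hence $b\in\mathcal M$ and $\Delta^jb\in\mathcal M$. Now apply (3.4). □

The algebra $B$ contains $E|x-\Theta_1|^{2k}=E(|x|^2+\rho^2-2\langle x,\Theta_1\rangle)^k$ for all $k$. So the values of $B$ at $x$ determine the law of $|x-\Theta_1|$, and therefore determine $\operatorname{dist}(x,K)$. In particular, $K$ is a common level set of $B$.

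Let $\bar B$ be the algebra of polynomials that are algebraic over $B$. Choose a transcendence basis $b_1,\dots,b_q\in B$. Let $\Omega$ be the dense open set on which their gradients are independent, and let $H_x$ be the span of those gradients at $x$. A *plaque* is a connected component of a level set of $(b_1,\dots,b_q)$ in $\Omega$. By the Jacobian criterion, the following are equivalent for a polynomial $f$:

- $f\in\bar B$;
- $\nabla f(x)\in H_x$ on $\Omega$, or on some nonempty open subset of $\Omega$;
- $f$ is constant on every plaque.

The next lemma is an algebraic version of the focal point argument for basic mean curvature in Alexandrino and Radeschi (2015).

**Lemma 5.** *$\bar B$ is a Laplacian algebra.*

**Proof.** Members of $\bar B$ are locally functions of $b_1,\dots,b_q$ on $\Omega$. So the chain rule shows that $\bar B$ is closed under $\Gamma$. For $f,b\in\bar B$ put $f_k[b]=\nabla^kf(\nabla b,\dots,\nabla b)$. Since $(\nabla^2b)\nabla b=\frac12\nabla\Gamma(b,b)$,
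$$f_{k+1}[b]=\Gamma(b,f_k[b])-\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}f_k\big[b+\tfrac\varepsilon2\Gamma(b,b)\big].$$
By induction on $k$, simultaneously for all $b$, every $f_k[b]$ lies in $\bar B$. Now fix $b\in\bar B$ and let $\Phi_s(x)=x+s\nabla b(x)$. By Taylor's formula, $f\circ\Phi_s$ is a polynomial in $s$ with coefficients in $\bar B$.

Fix a plaque $P$. On $P$ the determinant $\det\big(\Gamma(b_i\circ\Phi_s,b_j\circ\Phi_s)\big)$ is a polynomial $J(s)$ that does not depend on the point, and $J(0)\ne0$. We claim that
$$L=I+s\nabla^2b(x)\ \text{ is invertible whenever }x\in P\text{ and }J(s)\ne0.\tag{3.6}$$

Let $z=\Phi_s(x)$. The vectors $\nabla(b_i\circ\Phi_s)(x)=L\nabla b_i(z)$ are independent and lie in $H_x$. So $z\in\Omega$ and $LH_z=H_x$. Also
$$L\nabla b(x)=\nabla b(x)+\tfrac s2\nabla\Gamma(b,b)(x)\in H_x.$$
Hence $\nabla b(x)\in H_z$ whenever $L$ is invertible. This covers all but finitely many $s$, so by continuity $\nabla b(x)\in H_z$ for every $s$ with $J(s)\ne0$.

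Fix such an $s$, and choose a linear combination $c$ of the $b_i$ with $\nabla c(z)=\nabla b(x)$. The polynomial
$$|(\nabla c)\circ\Phi_s-\nabla b|^2=\Gamma(c,c)\circ\Phi_s-2\,\partial_s(c\circ\Phi_s)+\Gamma(b,b)$$
belongs to $\bar B$ and vanishes at $x$. Therefore $(\nabla c)\circ\Phi_s=\nabla b$ on all of $P$.

Suppose $Lv=0$. The matrix $L$ is symmetric and its range contains $H_x$, so $v$ is tangent to $P$. Differentiating the last identity along $v$ gives $\nabla^2b(x)v=\nabla^2c(z)Lv=0$. Thus $v=Lv=0$, which proves (3.6).

By (3.6), the eigenvalues of $\nabla^2b$ on $P$ lie in the finite set $\{0\}\cup\{-1/s:J(s)=0\}$. Their sum $\Delta b$ is continuous, so it is constant on $P$. Hence $\Delta b\in\bar B$. □

It remains to show that each $f\in\bar B$ is constant on $K$. Write $\sum_jc_jf^j=0$, with $c_j\in B$ not all zero. Let $Z$ be standard normal. By Lemma 4, the matrix with entries
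$$E\,(c_ic_j)(\theta+\sqrt t\,Z)=e^{t\Delta/2}(c_ic_j)(\theta)$$
is a nonzero polynomial in $t$ that does not depend on $\theta\in K$. Let $t^\nu(C_{ij})$ be its lowest term.

Its diagonal entries show that every $c_j$ vanishes to order at least $\nu$ at each $\theta\in K$. If $c_j^\theta$ is the part of degree $\nu$ in the Taylor expansion at $\theta$, then $C_{ij}=Ec_i^\theta(Z)c_j^\theta(Z)$. Hence
$$\chi(u)=\sum_{i,j}C_{ij}u^{i+j}=E\Big(\sum_jc_j^\theta(Z)u^j\Big)^2$$
is a nonzero polynomial that does not depend on $\theta$. The part of degree $\nu$ in the relation $\sum_jc_jf^j=0$ is $\sum_jc_j^\theta f(\theta)^j=0$. So $\chi(f(\theta))=0$, and $f$ takes finitely many values on $K$. Since $K$ is connected, $f$ is constant there.

Thus $K$ lies in a level set of $\bar B$. It equals that level set, because $B\subset\bar B$ and $K$ is a level set of $B$. Adjoining the coordinates orthogonal to the span of $K$ gives a Laplacian algebra on the original space. By Theorem 0, $K$ is a leaf, and we have already seen that $W$ must then be Jeffreys' prior. A connected set with more than one point is infinite, so Lemmas 1 and 2 complete the proof. □

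**Proof of Corollary 1.** The set $K$ is a bundle over $S^7$ with fiber $S^4$, so it is connected and has dimension $11$. It is a focal manifold of the type constructed by Ferus et al. (1981). Let $e_1,\dots,e_4$ be $1,\mathbf i,\mathbf j,\mathbf k$, and define
$$P_0(u,v)=(u,-v),\qquad P_a(u,v)=(v\bar e_a,\,ue_a)\quad(a=1,\dots,4).$$
These are symmetric anticommuting involutions with trace zero, and $P_0P_1P_2P_3=-P_4$. With $q_a(x)=\langle P_ax,x\rangle$,
$$K=\{|x|=1,\ q_0=q_1=q_2=q_3=0\}.$$
Since $\Delta q_a=0$ and $\Gamma(q_a,q_b)=4\delta_{ab}|x|^2$, the algebra generated by $|x|^2,q_0,\dots,q_3$ is Laplacian. So $K$ is a leaf and Theorem 1 applies.

The vectors $P_0x,\dots,P_3x$ are orthonormal normals to $K$ in the unit sphere. Their shape operators have trace zero, and send a tangent vector $\xi$ to minus the tangential part of $P_a\xi$. The Gauss equation gives (cf. Tang and Yan, 2015)
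$$\operatorname{Ric}(\xi,\xi)=6|\xi|^2+2\sum_{0\le a<b\le3}\langle\xi,P_aP_bx\rangle^2.$$
The six vectors $P_aP_bx$ are unit tangent vectors. Two of them have inner product $0$ if they share one index, and $\pm q_4(x)$ if they share none. The largest Ricci eigenvalue is therefore $8+2|q_4(x)|$. It is not constant, since $q_4$ takes every value in $[-1,1]$ on $K$.

Finally, a symmetry of the model preserves the relative entropy $\frac12|\theta-\theta'|^2$, and hence the Fisher metric. □

## 4. Proof of Theorem 2

A finite group of rigid motions fixes a point, and its orbits form an equidistant decomposition of every sphere about that point. By Theorem 1, it is therefore enough to show that Condition 1 implies (3.2), and that (3.2) implies the existence of a transitive group.

Assume Condition 1. For finite $K$ we have $R_n(\theta,W)\to\log(1/W(\{\theta\}))$ (Clarke and Barron, 1994, Theorem 2). So $W$ is uniform. Put
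$$U_n=\log\sum_{\theta'\in K}\frac{p_{\theta'}(X^n)}{p_\theta(X^n)}\ge0.$$
Then $R_\tau(\theta,W)=\log|K|-E_\theta U_\tau$ and $E_\theta U_n\to0$.

For $F\in\mathcal G_n$, compare the rule that stops at $n$ on $F$, and otherwise at $k>n$, with the fixed sample size $k$. This shows that $E_\theta1_F(U_n-U_k)$ is constant on $K$. Letting $k\to\infty$, so is $E_\theta1_FU_n$. Hence, for $\Psi$ as in (3.3) and every integer $\beta\ge2$,
$$E_\theta\big[\Psi\,m(X^{n+k})^\beta\,U_{n+k}\big]\quad\text{is constant on }K.\tag{4.1}$$

Expand (4.1) as in Lemma 2, using points $\eta_1,\dots,\eta_\beta\in K$ for the $\beta$ new factors. Apart from a common constant depending on $k$, each term is
$$e^{-kV(\theta,\eta)/2}\,\exp\Big(-\frac12\sum_{j\le n}V(\theta,\eta,\Theta_1,\dots,\Theta_{r_j})\Big)\,\tilde E\,U_{n+k}.$$
Under $\tilde E$ the observations are independent and normal, and the last $k$ have as their mean the average $z$ of $\theta,\eta_1,\dots,\eta_\beta$. By the law of large numbers in $L^1$,
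$$k^{-1}\tilde E\,U_{n+k}\to\tfrac12\big(|z-\theta|^2-\operatorname{dist}(z,K)^2\big).\tag{4.2}$$

Let $\delta$ be the least distance between points of $K$, and put $\omega=\beta\delta^2/(2\beta+2)$. The quantity $V(\theta,\eta)$ is the sum of the squared pairwise distances divided by $\beta+1$. Unless all the points coincide, it is therefore at least $2\omega$. Equality holds only when the points take two values at distance $\delta$, one of them exactly once. There are four kinds of term.

- If $V(\theta,\eta)>2\omega$, the term is $o(e^{-k\omega})$.
- If all the points equal $\theta$, the bound $U_{n+k}\le\sum_{\theta'\ne\theta}p_{\theta'}(X^{n+k})/p_\theta(X^{n+k})$ and (3.1) show that the term is $O(e^{-k\omega})$.
- If equality holds and $\theta$ is the repeated value, then $|z-\theta|<\delta/2$. The limit in (4.2) is zero, and the term is $o(ke^{-k\omega})$.
- If equality holds and all $\eta_i$ equal a point $\theta'\ne\theta$, the limit in (4.2) is $\delta^2(\beta-1)/(2\beta+2)>0$.

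Divide by $ke^{-k\omega}$ and let $k\to\infty$. Only terms of the last kind remain. As in Lemma 2, we conclude that the sum, over $\theta'\in K$ with $|\theta'-\theta|=\delta$, of the laws of the sequences
$$\Big(|\theta|^2+\beta|\theta'|^2+\sum_{i\le r}|\Theta_i|^2-\frac{|\theta+\beta\theta'+S_r|^2}{r+1+\beta}\Big)_{r\ge1}$$
does not depend on $\theta$. Its total mass is the number of such $\theta'$, which is therefore constant and positive. Its mixed moments are rational functions of $\beta$ with no pole at $0$. They agree for different $\theta$ at all integers $\beta\ge2$, and hence at $\beta=0$. This is (3.2).

We now construct the group; compare Mendes and Radeschi (2020, Theorem B), where the algebra is assumed to be Laplacian. Center $W$, restrict to the span of $K$, and take $B$ from Lemma 4. The function $\operatorname{dist}(x,K)^2$ is constant on plaques and equals $|x-\theta|^2$ near $\theta\in K$. So $|x-\theta|^2\in\bar B$, and hence $\langle x,\theta\rangle\in\bar B$. Since $K$ spans, $q=N$.

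Fix $\theta,\theta'\in K$ and $0<\varepsilon<\delta/2$. The mean of a polynomial over a ball of radius $\varepsilon$ is a fixed linear combination of its iterated Laplacians at the center. By Lemma 4, every $b\in B$ has the same mean over the closed $\varepsilon$-balls about $\theta$ and $\theta'$. Map these balls into $\mathbb R^{\mathbb N}$ by a countable linear basis of $B$. The images of the two uniform laws have the same mixed moments, so they coincide. Their supports, which are the compact images of the two balls, coincide as well.

Choose $x\in\Omega$ in the first ball. There is then a point $x'$ in the second ball with $b(x')=b(x)$ for all $b\in B$. The determinant $D=\det(\Gamma(b_i,b_j))$ belongs to $B$, so $x'\in\Omega$. Thus $b_1,\dots,b_N$ are analytic coordinates near both points. In these coordinates
$$\partial/\partial b_i=\sum_j\Lambda_{ij}\,\Gamma(b_j,\cdot),$$
where $\Lambda$ is the inverse of the matrix $(\Gamma(b_i,b_j))$. These derivatives preserve $B[1/D]$, so every $b\in B$ has the same Taylor series in these coordinates at $x$ and at $x'$.

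The local map $g$ that sends $x$ to $x'$ and preserves the coordinates therefore preserves every $b\in B$. In particular it preserves the inverse metric tensor $\Gamma(b_i,b_j)$, so it is the restriction of a rigid motion. The polynomial identities $b\circ g=b$ then hold everywhere. Hence $g$ fixes the origin and preserves $K$. It carries $\theta$, the point of $K$ nearest to $x$, to $\theta'$, the point nearest to $x'$. The orthogonal maps preserving the finite spanning set $K$ form a finite group, and we have shown that it is transitive. □

## 5. Proof of Theorem 3

Let $\lambda$ be the length of the curve, and put $\varepsilon=n^{-1/2}$ and $\gamma_\varepsilon(u)=(\gamma(s+\varepsilon u)-\gamma(s))/\varepsilon$. For standard normal $Z$,
$$R_n(\gamma(s),W)=\log\frac\lambda\varepsilon-E\log I_\varepsilon,\qquad I_\varepsilon=\int_{|u|\le\lambda/2\varepsilon}e^{\langle Z,\gamma_\varepsilon(u)\rangle-|\gamma_\varepsilon(u)|^2/2}\,du.$$
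Since the curve is embedded, $c|u|\le|\gamma_\varepsilon(u)|\le|u|$ on the range of integration, for some $c>0$. So $|\log I_\varepsilon|\le C(1+|Z|^2)$. The event $|Z|>\log n$ therefore contributes less than any power of $1/n$. Outside this event, so does the range $|u|>\log^2n$.

On what remains, Taylor's formula expands the exponent, the exponential and the logarithm in powers of $\varepsilon$, with each remainder bounded by the next power times a power of $\log n$. Odd powers drop out under $(u,Z)\mapsto(-u,-Z)$. Thus, for every $k$ and uniformly in $s$,
$$R_n(\gamma(s),W)=\frac12\log\frac n{2\pi e}+\log\lambda+\sum_{j=1}^k\frac{a_j(s)}{n^j}+o(n^{-k}).\tag{5.1}$$
The coefficients are Gaussian moments. So $a_j$ is a polynomial in the quantities $G_{il}=\langle\gamma^{(i)},\gamma^{(l)}\rangle$, with coefficients independent of the curve and of $N$. It is homogeneous of weight $2j$ when $G_{il}$ is given weight $i+l-2$.

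We have $G_{11}=1$ and $G_{il}'=G_{i+1,l}+G_{i,l+1}$. Hence, if all entries of weight $w-1$ are constant, the entries of weight $w$ agree up to alternating signs. They are zero for odd $w$, by symmetry, and equal $\pm g_{w/2}$ for even $w$.

Suppose $g_1,\dots,g_{k-1}$ are constant. By induction on the weight, $a_1,\dots,a_{k-1}$ are constant and
$$a_k=c_kg_k+p_k(g_1,\dots,g_{k-1}).\tag{5.2}$$
Here $c_k$ is a universal constant, and $p_k$ is a universal polynomial whose monomials have degree at least two.

The identity (5.2) is local, so we may compute $c_k$ on the helix $(\alpha s,\eta e^{is})\in\mathbb R\times\mathbb C$, with $\alpha^2=1-\eta^2$. There $g_j=\eta^2$ for all $j\ge1$, so $c_k$ is the coefficient of $\eta^2$ in $a_k$. Write $Z=(Z_1,Z')$ and $f(u)=(e^{i\varepsilon u}-1)/\varepsilon$. As a formal series in $\varepsilon$ and $\eta$,
$$I_\varepsilon=\frac{\sqrt{2\pi}}\alpha\,e^{Z_1^2/2}\ \mathrm{Av}\,e^{\eta\langle Z',f\rangle-\eta^2|f|^2/2},$$
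where $\mathrm{Av}$ averages over $u\sim\mathcal N(Z_1/\alpha,\alpha^{-2})$.

Expand the logarithm and average over $Z'$. The coefficient of $\eta^2$ in $-E\log I_\varepsilon$ is $-\frac12+\frac12E|\mathrm{Av}f|^2$, evaluated at $\alpha=1$. There $\mathrm{Av}f=(e^{i\varepsilon Z_1-\varepsilon^2/2}-1)/\varepsilon$, so the coefficient is
$$-\frac12+\frac{1-e^{-\varepsilon^2}}{2\varepsilon^2}=\sum_{k\ge1}\frac{(-1)^k}{2\,(k+1)!}\,\varepsilon^{2k}.$$
Thus $c_k=(-1)^k/(2\,(k+1)!)$. Now (5.1) and (5.2) give (2.1). For large $n$ the risk is not constant, so $W$ is not least favorable.

If instead all $g_j$ are constant, then all $G_{il}$ are constant. The first linear relation among $\gamma',\gamma'',\dots$ then has constant coefficients, so $\gamma$ solves a linear differential equation with constant coefficients. For any $s$ and $s'$, equality of the Gram matrices gives a rigid motion matching the initial data at $s$ with those at $s'$. By uniqueness of solutions it preserves $K$. These motions act transitively, so the risk is constant for every $n$. □

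## 6. Interpretations

### 6.1. Channel capacity

Consider a sender whose signal is confined to $K$, with $n$ cooperating receivers subject to independent standard normal noise. The capacity is $\sup_WR_n(W)$. If $K$ is a leaf, Theorem 1 says that Jeffreys' prior attains it for every number of receivers. A dilate of a leaf is a leaf, so the same holds at every noise level.

The group codes of Slepian (1968) and the geometrically uniform signal sets of Forney (1991) are the classical setting for such uniformity. Theorem 2 shows that, among finite signal sets, only group orbits retain it when the number of receivers consulted may depend on the codelength. Corollary 1 shows that continuous signal sets can retain it without being orbits.

### 6.2. Source coding with a budget

A variable-to-fixed length coder reads data until the codelength first exceeds a budget. Truncated at a maximal block length, this is a codelength rule, and $R_\tau(\theta,W)$ is the idealized redundancy per block in the limit of fine quantization. On a leaf, the code based on Jeffreys' prior is exactly minimax for the blocks so formed, whatever the budget. Moreover, the joint law of the block length and the codelength does not depend on the source.

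### 6.3. Individual risks

The risk $R_n(\theta,W)$ is the sum of the risks of the successive Bayes predictive densities. On a leaf, exactness therefore extends from this sum to each of its terms.

**Proposition 1.** *Under Condition 3, the predictive density $\hat p_n(x)=m(X^n,x)/m(X^n)$ is a minimax estimator of $p_\theta$, $\theta\in K$, under relative entropy loss, for every $n\ge1$.*

**Proof.** It is a Bayes estimator, and its risk $R_{n+1}(\theta,W)-R_n(\theta,W)$ is constant on $K$ by Theorem 1. □
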